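\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}

\title{Contenders and Collectors: A Sharp Prize Threshold in Large Resource Allocation Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a round-robin resource allocation tournament with $n$ equally endowed players, who are paid one unit per point and a prize $R$ for finishing first. As $n\to\infty$, its symmetric equilibria change character at $R^*\sim\sqrt{n^3\log n/12}$. If $R/R^*$ has a limit in $[1,\infty]$, which includes the winner-takes-all payoff, almost all players compete for the title. With the average bid normalized to $1/2$, the density of bids then increases, in a weak sense, with slope $\sqrt{12\log n/n}$. If the limit lies in $(0,1)$, the identical players split into two groups of positive size. One group collects points and fills the top of the table. The other fills the bottom of the table, and yet supplies the champion with probability tending to one. These results hold for every symmetric equilibrium, both in the continuous game and on fine grids. Such equilibria exist on every grid, and we prove that they exist in the continuous game when $n$ is large and $R\le c_0n^2$.
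\end{abstract}

\section{Introduction}

We consider a league in which every team divides a fixed budget among its matches before the season starts, and each match goes to the side that spends more on it. Teams value both their points and the title. We ask how these two motives shape the equilibrium of a large league.

The game is due to Nathaniel and Hassin (2026), who study the two motives separately. When only points count, they show that every Blotto strategy, that is, every strategy with the appropriate uniform marginals, is an equilibrium. When only the title counts, they solve the three-player game and compute approximate equilibria for four and five players. The computed densities increase, a feature for which they have no theory. They close by proposing a payoff that combines both motives, and suggest that under unequal budgets the strong would pursue the title while the weak pursue points.

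We analyze the combined payoff for equal budgets and show that such a division of labor needs no difference in strength. Let the title be worth $R$ points, put $R^*=n\sqrt{(n-1)\log n/12}$, and suppose that $R/R^*\to r\in(0,\infty]$ as $n\to\infty$. We call a player a \emph{contender} if their allocation wins the title with probability above $1/(2n)$, and a \emph{collector} otherwise. Our results cover all symmetric equilibria, in the continuous game and on sufficiently fine grids.

For $r\ge1$, almost everybody contends (Theorem~\ref{thm:large}). We find the leading curvature of the distribution of bids, with its exact constant. In particular, this proves the increasing density for large winner-takes-all tournaments, in a weak sense. The title also restricts the joint distribution, which points alone leave free: almost all allocations have the same spread, and almost all pairs of them are evenly matched.

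For $r<1$, both groups have positive size (Theorem~\ref{thm:small}). The final table separates into two tiers, and the champion comes from the group that forms the \emph{lower} tier. Collectors abandon an interval of bids whose length is $r^{1/3}$, up to a factor of $1.07$. For $r\ge8/27$, the contenders asymptotically bid only in this interval, and its length is their share of the league.

The mechanism is a market for variance. A moderate bid gives an uncertain match, whereas a very high or very low bid gives a predictable one. Players who want the title need uncertainty, so they crowd into moderate bids and make them expensive. When the prize is small, some players prefer to buy the cheap extreme bids and leave the race.

The uniform solutions of the Colonel Blotto game go back to Borel and Ville (1938); see also Roberson (2006) and Weinstein (2012). Our supporting-line arguments are of the kind used for Lotto games, for example by Hart (2008). The multiplayer Blotto game of Boix-Adser\`a et al.\ (2020) and the population Lotto game of Artiglio et al.\ (2022) have payoffs that add over contests. In the latter, leagues emerge from differences in budgets.

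That a prize for first place rewards risk is well known (Hvide, 2002; Seel and Strack, 2013). The closest idea is that of Gaba et al.\ (2004), who show in a multinormal model that a contestant for few prizes gains from high variance and low correlation with rivals. In our game neither can be chosen freely, since both are determined by what the opponents bid.

Maximal scores in tournaments with independent matches were studied by Huber (1963) and Malinovsky and Moon (2021). Here the budgets make all matches dependent. We handle this with a swapping coupling, in the spirit of Bolthausen (1984), and with a tail estimate for combinatorial sums. Such estimates are known (e.g., Frolov, 2019), and we derive the uniform version we need from a theorem of Barvinok (2016) on permanents.

Section 2 sets up the model. Section 3 identifies the allocations that can win the title, and Section 4 derives the two groups. Section 5 proves the main theorems, Section 6 treats existence, and Section 7 concludes.

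\section{Model}

There are $n$ players, and each plays $m=n-1$ matches. We rescale the budget to $m/2$, so that the average bid is $1/2$ and the Blotto marginal is $\mathrm U[0,1]$. An \emph{allocation} is a nonnegative vector $x=(x_1,\dots,x_m)$ with sum $m/2$. In the \emph{continuous game} ($\delta=0$) all allocations are allowed. In a \emph{grid game} the bids are multiples of a step $\delta\in(0,n^{-1/2}]$ that divides $m/2$. Let $\X$ be the set of allowed allocations.

Each player's bids are assigned to the opponents by an independent uniform permutation. A bid $t$ against a bid $y$ earns $\chi(t,y)=\mathbf 1\{t>y\}+\frac12\mathbf 1\{t=y\}$ points. Let $S_i$ be the score of Player $i$. The \emph{champion} is drawn uniformly from the players with the highest score. We consider two payoffs:
\begin{itemize}
\item \textbf{Combined payoff} ($0<R<\infty$): a player receives their score, and the champion receives $R$ in addition.
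\item \textbf{Winner-takes-all payoff} ($R=\infty$): the champion receives one unit, and nothing else is paid.
\end{itemize}
Define
\[
\eps=\sqrt{\frac{2\log n}{m}},\qquad p_n=\frac{R}{nm\eps},\qquad Z_i=\frac{S_i-m/2}{m\eps}.
\]
We call $Z_i$ the normalized score. Note that $\delta=o(\eps)$ and $R/R^*=\sqrt{24}\,p_n$.

We identify an allocation with the empirical distribution of its bids. For probability measures $\mu,\nu$ on $[0,\infty)$, put
\[
F_\nu(t)=\int\chi(t,y)\,d\nu(y),\qquad a(\mu,\nu)=\int F_\nu\,d\mu=1-a(\nu,\mu).
\]
Let $\Pi$ be a symmetric equilibrium, let $\bar\mu=\int x\,d\Pi(x)$ be its marginal, and write $F=F_{\bar\mu}$. Away from atoms, $F$ is the distribution function of a bid. Expectations of functions of an allocation are taken under $\Pi$. Let $\rho(x)/n$ be the probability that $x$ is champion against $\Pi$, and let
\[
d(\mu)=\frac{a(\mu,\bar\mu)-1/2}{\eps}.
\]
Thus $d(x)$ is the expected normalized score of $x$. By symmetry, $\E\rho=1$ and $\E d=0$. The equilibrium condition is therefore
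\begin{equation}\label{eq:nash}
\rho(x)+d(x)/p_n\le1\quad\text{for all }x\in\X,\qquad\text{with equality }\Pi\text{-a.s.}
\end{equation}

We consider sequences of games and equilibria with $n\to\infty$, and usually suppress the index $n$. Error terms are uniform over allocations and measures. Except in Lemmas~\ref{lem:bounded} and~\ref{lem:round} and in Section 6, we assume that $p_n\to p\in(0,\infty]$, and we write $r=\sqrt{24}\,p$.

Let $\M$ be the set of probability measures on $[0,\infty)$ with mean at most $1/2$. We use the following \emph{supporting-line principle}. If $g$ is bounded and $\int g\,d\mu\le0$ for all $\mu\in\M$, then $g(t)\le\kappa(t-\frac12)$ on $[0,\infty)$ for some $\kappa$. Indeed, the concave envelope of $g$ is nonpositive at $1/2$ and has a supporting line there.

\section{The race for first place}

In this section, we show that the title is decided by the sum of a mean and a standard deviation. We begin with a rough bound on the means.

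\begin{lemma}\label{lem:bounded}
For large $n$, we have $d(x)\le9$ for all $x\in\X$, and $d(x)\ge-4$ for $\Pi$-almost all $x$.
\end{lemma}

\begin{proof}
Against $\Pi$, and given their own bids and permutation, a player's score is a sum of $m$ independent variables in $[0,1]$. By Hoeffding's inequality, $|Z_i-d|<1$ except with probability $2n^{-4}$. One deviator changes each other score by at most one point. So, with or without a deviator, the champion's value of $d$ is within $3$ of the largest value in the league, except with probability $2n^{-3}$.

Suppose that $\rho(x)\ge1$. Then $\Pi(d\le d(x)+3)^m\ge n^{-1}-2n^{-3}\ge n^{-2}$, and hence
\begin{equation}\label{eq:few}
\Pi(d>d(x)+3)\le\eps^2.
\end{equation}
Since $|d|\le1/(2\eps)$, this gives $0=\E d\le d(x)+3+\eps$. By \eqref{eq:nash}, almost every $x$ with $d(x)\le0$ has $\rho(x)\ge1$, which proves the lower bound.

Such allocations exist, because $\E d=0$. So \eqref{eq:few} gives $\Pi(d>3)\le\eps^2$. As $\rho\le1$ wherever $d\ge0$, the champion has $d>3$ with probability at most $\eps^2$. Consequently, with probability $1-o(1)$ no player has $d>6$. A deviation with $d(x)>9$ would then win the title with probability $1-o(1)$, contrary to \eqref{eq:nash}.
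\end{proof}

Next, we define the relevant variance. Let
\begin{equation}\label{eq:sigma}
D_\mu(\nu)=a(\mu,\nu)-a(\mu,\bar\mu),\qquad \sigma^2(\mu)=\int F(1-F)\,d\mu-\|D_\mu\|^2,
\end{equation}
where the norm is that of $L^2(\Pi)$. The function $D_\mu$ has mean zero and is affine in $\mu$. It measures how the success of $\mu$ depends on the allocation of the opponent. Jensen's inequality gives $\|D_\mu\|^2\le\int\operatorname{Var}(F_\nu(t))\,d\mu(t)\le\int F(1-F)\,d\mu$, so $0\le\sigma\le1/2$.

The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:round}
We have $F(t)\to\min(t,1)$ uniformly. Moreover, for every $\mu\in\M$ there is $x\in\X$ with $d(x)\ge d(\mu)-o(1)$ and $\sigma(x)=\sigma(\mu)+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Draw $x^1,\dots,x^n$ independently from $\Pi$, and fix $\eta\in(0,\frac12)$. There is an event $\mathcal G$, determined by these allocations and of probability $1-o(1)$, on which the following holds for large $n$. If any Player $i$ uses any $x\in\X$, and every Player $j\ne i$ uses $x^j$, then, conditionally on the allocations,
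\[
\Pr\bigl(Z_i\ge d(x)+\sigma(x)+\eta\bigr)\le n^{-1-\eta},\qquad
\Pr\bigl(Z_i\ge d(x)+\sigma(x)-\eta\bigr)\ge n^{-1+\eta}.
\]
\end{lemma}

Let $T=\sup_{\mu\in\M}(d(\mu)+\sigma(\mu))$. By Lemmas~\ref{lem:bounded} and~\ref{lem:round}, $T$ is bounded above. Also, $d(\bar\mu)=0$ and $D_{\bar\mu}=-\eps d$, so
\begin{equation}\label{eq:Tlow}
T\ge\sigma(\bar\mu)\to1/\sqrt6.
\end{equation}
The champion's allocation has the law $\Pi^+=\rho\,\Pi$. We write $\E^+$ for expectation under $\Pi^+$.

\begin{lemma}\label{lem:race}
In equilibrium, $\max_iZ_i-T\to0$ in probability, and $\E^+(d+\sigma)=T-o(1)$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. By Lemma~\ref{lem:tail} and a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:upper}
Z_i<d(x^i)+\sigma(x^i)+\eta\le T+\eta\quad\text{for all }i.
\end{equation}

Suppose that $\Pr(\max_iZ_i\le T-4\eta)\ge c>0$ along a subsequence. By Lemma~\ref{lem:round}, choose $x\in\X$ with $d(x)+\sigma(x)\ge T-\eta$. Starting from an equilibrium tournament, we build a second tournament. Player $n$ switches to $x$, with a fresh permutation. Every Player $j<n$ picks one of their $m$ opponents uniformly and independently, and swaps the bid against that opponent with the bid against Player $n$.

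The permutations remain independent and uniform, so the second tournament has the law of $x$ against $\Pi$. Given the \emph{entire} first tournament, the new bids against Player $n$ are independent draws from $x^1,\dots,x^{n-1}$. On $\mathcal G$, Player $n$ therefore reaches the normalized score $T-2\eta$ with conditional probability at least $n^{-1+\eta}$.

The score of any other player changes by at most two plus the number of players who picked them. Somebody is picked at least $\log n$ times with probability at most $n/\lceil\log n\rceil!\le n^{-2}$. Outside this event, the other normalized scores change by $o(1)$. Hence
\[
\rho(x)/n\ge(c-o(1))\,n^{-1+\eta}-n^{-2}.
\]
Since $d(x)\ge-1$ and $1/p_n$ is bounded, this contradicts \eqref{eq:nash}.

Thus $\max_iZ_i>T-4\eta$ with probability $1-o(1)$. Together with \eqref{eq:upper}, this proves the first claim, and shows that the champion has $T-5\eta\le d+\sigma\le T$ with probability $1-o(1)$. As $d$ is bounded, the second claim follows.
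\end{proof}

\section{Contenders and collectors}

In this section, we show that asymptotically there are at most two kinds of players, and we derive the optimality condition of those who pursue the title.

\begin{definition}
Let $\C=\{x\in\X:\rho(x)>1/2\}$. A player is a \emph{contender} if their allocation lies in $\C$, and a \emph{collector} otherwise. We put
\[
\mu^+=\int x\,d\Pi^+(x),\qquad \mu^-=\int_{\X\setminus\C}x\,d\Pi(x),\qquad B=D_{\mu^+}.
\]
\end{definition}

The measure $\mu^+$ belongs to $\M$, while $\mu^-$ has mass $1-\Pi(\C)$. By \eqref{eq:nash} and Lemma~\ref{lem:bounded}, $\rho$ is almost surely bounded by a constant. So $\Pi^+$ and $\mu^+$ are bounded by constant multiples of $\Pi$ and $\bar\mu$.

\begin{lemma}\label{lem:two}
Every subsequence has a further subsequence along which the following holds, for some constants $s\in(0,1]$, $d_*\le0$ and $\sigma_*\in[1/\sqrt6,1/2]$.
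\begin{enumerate}
\item Under $\Pi^+$, we have $d(x)\to d_*$, $\sigma(x)\to\sigma_*$ and $\|D_x-B\|\to0$ in probability. Also $d(\mu^+)\to d_*$, $\sigma(\mu^+)\to\sigma_*$ and $T\to d_*+\sigma_*$.
\item $\Pi(\C)\to s$ and $\E|\rho-\mathbf 1_\C/s|\to0$.
\item If $s=1$, then $d_*=0$. If $s<1$, then $p<\infty$, $d_*=-p(1-s)/s$, and $d\to p$ in probability among collectors.
\item $\E[\,|B|\mathbf 1_\C]\to0$, and $|B|\le1-s+o(1)$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:race}, $d(\mu^+)+\sigma(\mu^+)\le T=\E^+(d+\sigma)+o(1)$. Since $d$ is affine, $\sigma(\mu^+)\le\E^+\sigma+o(1)$. On the other hand, \eqref{eq:sigma} gives
\[
\sigma^2(\mu^+)=(\E^+\sigma)^2+\operatorname{Var}^+(\sigma)+\E^+\|D_x-B\|^2.
\]
So the last two terms tend to zero. Pass to a subsequence on which $T$ and $\sigma(\mu^+)$ converge. Part 1 follows, because $T-d-\sigma$ is nonnegative and has vanishing mean under $\Pi^+$.

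By \eqref{eq:nash}, $\rho\to\rho_*=1-d_*/p$ in probability under $\Pi^+$. Thus $\E[\rho\,|\rho-\rho_*|]\to0$, and under $\Pi$ the bounded variable $\rho$ concentrates on $\{0,\rho_*\}$. As $\E\rho=1$, we have $\rho_*\ge1$, and Part 2 holds with $s=1/\rho_*$. If $s=1$, then $d_*=\lim\E[\rho d]=\lim\E d=0$. If $s<1$, then $p<\infty$, and Part 3 follows from $d=p_n(1-\rho)$. In both cases $d_*\le0$, so $\sigma_*\ge1/\sqrt6$ by \eqref{eq:Tlow}.

For Part 4, let $x$ and $\nu$ be independent with law $\Pi^+$. By Part 1 and the bounds on $\rho$ and $d$, the mean of $|a(x,\nu)-a(\mu^+,\nu)|$ tends to zero. Averaging over $\nu$ inside the absolute value gives $\E^+|a(x,\mu^+)-\frac12|\to0$. Since $a(\mu^+,x)=1-a(x,\mu^+)$, we obtain $\E^+|B|\to0$, and $\mathbf 1_\C\le2\rho$ gives the first claim. By Part 2, $\bar\mu=s\mu^++\mu^-+o(1)$ in total variation. Hence $|a(\mu^+,\nu)-a(\bar\mu,\nu)|\le1-s+o(1)$. Finally, $a(\bar\mu,\nu)=\frac12+O(\eps)$ almost surely and $a(\mu^+,\bar\mu)=\frac12+O(\eps)$, which gives the second claim.
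\end{proof}

Pass to a further subsequence on which $\mu^+\to\gamma^+$ and $\mu^-\to\gamma^-$ weakly. Then $s\gamma^++\gamma^-$ is Lebesgue measure on $[0,1]$. The measures $\bar\mu$ converge together with their means, so the bids are uniformly integrable, and $\gamma^+$ has mean $1/2$.

The dependence between the two groups is recorded by
\[
K_n(t)=\int B(\nu)F_\nu(t)\,d\Pi(\nu).
\]
We have $|K_n(t')-K_n(t)|\le|F(t')-F(t)|$ and $|K_n|\le\min(F,1-F)$, the latter because $\E B=0$. By Lemma~\ref{lem:round} and the Arzel\`a--Ascoli argument, we may assume that $K_n$ converges uniformly to a function $K$. Part 4 of Lemma~\ref{lem:two} and the identity $\int K_n\,d\mu^+=\|B\|^2$ give, for $t<t'$,
\begin{equation}\label{eq:K}
K(0)=K(1)=0,\qquad |K(t')-K(t)|\le(1-s)\,\gamma^-([t,t']),\qquad \int K\,d\gamma^+\ge0.
\end{equation}
Define
\[
q(t)=\frac{(t(1-t))_+-2K(t)}{2\sigma_*}-q_0,
\]
where the constant $q_0$ is chosen so that $\int q\,d\gamma^+=0$.

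\begin{lemma}\label{lem:foc}
There are numbers $\kappa_n$ and $\xi_n\to0$ such that
\[
H^+(t)=\tfrac12+\eps\bigl(d_*+\xi_n-q(t)+\kappa_n(t-\tfrac12)\bigr)
\]
satisfies $F\le H^+$ on $[0,\infty)$ and $\int(H^+-F)\,d\mu^+=o(\eps)$.
\end{lemma}

\begin{proof}
For $\mu\in\M$ and $h\in(0,1)$, let $\mu_h=(1-h)\mu^++h\mu$. By \eqref{eq:sigma},
\[
\sigma^2(\mu_h)=\sigma^2(\mu^+)+h\int\bigl(F(1-F)-2K_n\bigr)\,d(\mu-\mu^+)-h^2\|D_\mu-B\|^2.
\]
We have $d(\mu_h)+\sigma(\mu_h)\le T=d(\mu^+)+\sigma(\mu^+)+o(1)$ and $\sigma_*>0$. Expanding the square root and dividing by $h$ gives
\[
d(\mu)-d_*+\int q\,d\mu\le O(h)+o(1)/h.
\]
Let $h\to0$ slowly. Then the right side is at most some $\xi_n\to0$, for all $\mu\in\M$. The supporting-line principle, applied to $(F-\frac12)/\eps+q-d_*-\xi_n$, gives $F\le H^+$. Since $\mu^+$ has mean $1/2$,
\[
\int(H^+-F)\,d\mu^+=\eps\Bigl(d_*+\xi_n-\int q\,d\mu^+-d(\mu^+)\Bigr)=o(\eps).\qedhere
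\]
\end{proof}

The following lemma, proved in the appendix, turns such bounds into statements about the shape of $F$.

\begin{lemma}\label{lem:transfer}
Let $H=\ell_n-\eps\phi_n$, where $\ell_n$ is affine with $\ell_n(\frac12)=\frac12+O(\eps)$, and both $\phi_n(0)$ and the Lipschitz constant of $\phi_n$ are bounded. Suppose that $F\le H$ on $[0,\infty)$ and $\int(H-F)\,d\bar\mu=o(\eps)$. Then $\ell_n(t)\to t$, and $\int_0^b|H-F|\,dt=o(\eps)$ for every $b\in(0,1)$.
\end{lemma}

\section{Equilibria on both sides of the threshold}

In this section, we state and prove the main results. Both concern an arbitrary sequence of symmetric equilibria of continuous or grid games with $R/R^*\to r$.

\begin{theorem}[Large prize]\label{thm:large}
Let $1\le r\le\infty$. This includes the winner-takes-all payoff.
\begin{enumerate}
\item $\Pi(\C)\to1$, and $\rho\to1$ in probability.
\item For every $b\in(0,1)$ there are affine functions $\ell_n$, with $\ell_n(t)\to t$, such that
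\[
\int_0^b\left|F(t)-\ell_n(t)+\sqrt{\frac{3\log n}{n}}\;t(1-t)\right|dt=o\left(\sqrt{\frac{\log n}{n}}\right).
\]
\item If $x$ and $y$ are drawn independently from $\Pi$, then, in probability,
\[
\frac1m\sum_{k=1}^m\Bigl(\min(x_k,1)-\frac12\Bigr)^2\to\frac1{12}\qquad\text{and}\qquad a(x,y)\to\frac12.
\]
\item The champion scores $m/2+(1+o(1))\sqrt{n\log n/3}$, in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Small prize]\label{thm:small}
Let $0<r<1$. Every subsequence has a further subsequence along which the following holds, for some $s<1$ and some interval $(\alpha,\beta)\subset(0,1)$ whose length $\lambda$ satisfies
\[
r^{1/3}\le\lambda\le\min\bigl(s,\;1.07\,r^{1/3}\bigr).
\]
\begin{enumerate}
\item $\Pi(\C)\to s$, and the champion is a contender with probability $1-o(1)$.
\item With probability $1-o(1)$, all but $o(n)$ collectors and all but $o(n)$ contenders score, respectively,
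\[
\frac m2+(1+o(1))\frac Rn\qquad\text{and}\qquad\frac m2-\Bigl(\frac{1-s}{s}+o(1)\Bigr)\frac Rn.
\]
\item The share of the collectors' bids that lie in $(\alpha,\beta)$ tends to zero. There are affine functions $\ell_n$, with $\ell_n(t)\to t$, such that for every $b\in(0,1)$,
\[
\int_0^b\left|F(t)-\ell_n(t)+\frac{6p\,\eps}{\lambda^3}\bigl((t-\alpha)(\beta-t)\bigr)_+\right|dt=o(\eps).
\]
\item If $r\ge8/27$, then $s=\lambda$, the interval is centered at $1/2$, and the distribution of the contenders' bids tends to the uniform distribution on it.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:large} and~\ref{thm:small}]
Take a subsequence as in Section 4. We show that $s=1$ implies $r\ge1$ and the conclusions of Theorem~\ref{thm:large}, while $s<1$ implies $r<1$ and the conclusions of Theorem~\ref{thm:small}. This suffices, since the conclusions of Theorem~\ref{thm:large} hold for the full sequence if every subsequence has a further one along which they hold.

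\medskip\noindent\emph{Case 1: $s=1$.}
By Lemma~\ref{lem:two}, $\rho\to1$, $d_*=0$ and $\|B\|\to0$. Hence $K=0$, $\gamma^+=\mathrm U[0,1]$ and $\sigma_*^2=1/6$. Moreover, $\|D_x\|\to0$ and $\sigma^2(x)\to1/6$ in probability under $\Pi$. The first limit gives $a(x,y)\to1/2$. The two limits together give $\int(t(1-t))_+\,dx(t)\to1/6$, which is the other half of Part 3. Part 4 follows from Lemma~\ref{lem:race}, as $T\to1/\sqrt6$.

In this case $q(t)=\frac{\sqrt6}{2}\bigl((t(1-t))_+-\frac16\bigr)$. Since $\int F\,d\bar\mu=1/2$ and $\int q\,d\bar\mu\to0$, we have
\begin{equation}\label{eq:slack}
\int(H^+-F)\,d\bar\mu=o(\eps).
\end{equation}
Lemma~\ref{lem:transfer} gives Part 2, because $\eps\sqrt6/2\sim\sqrt{3\log n/n}$.

It remains to show that $r\ge1$, and we may assume that $p<\infty$. By \eqref{eq:nash}, $d\le p_n$ on $\X$, so Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:cap}
d(\mu)\le p+o(1)\quad\text{for all }\mu\in\M.
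\end{equation}
Fix a small $\eta>0$. Let $\mu$ be the mixture, with mean $1/2$, of $\bar\mu$ conditioned on $[0,\eta]$ and $\bar\mu$ conditioned on $[1-\eta,1]$. It is bounded by a constant multiple of $\bar\mu$. By \eqref{eq:slack},
\[
d(\mu)=-\int q\,d\mu+o(1)\ge\frac{\sqrt6}{2}\Bigl(\frac16-\eta\Bigr)+o(1).
\]
Letting $\eta\to0$, we get $p\ge1/\sqrt{24}$, that is, $r\ge1$.

\medskip\noindent\emph{Case 2: $s<1$.}
Now $p<\infty$, and \eqref{eq:cap} again holds. Part 1 follows from Lemma~\ref{lem:two}. Given a player's allocation, their normalized score has mean $d$ and variance at most $1/(8\log n)$. Since $R/n\sim p\,m\eps$, Part 2 follows from Lemma~\ref{lem:two} and the inequalities of Chebyshev and Markov.

By \eqref{eq:cap} and the supporting-line principle, there are $\kappa_n'$ and $\xi_n'\to0$ with
\[
F(t)\le H^-(t)=\tfrac12+\eps\bigl(p+\xi_n'+\kappa_n'(t-\tfrac12)\bigr).
\]
Collectors have $d\to p$, so $\int(H^--F)\,d\mu^-=o(\eps)$. Put $A_n=(H^+-H^-)/\eps$. Since $F$ lies below both $H^+$ and $H^-$,
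\[
\int(A_n)_+\,d\mu^+\to0,\qquad\int(-A_n)_+\,d\mu^-\to0.
\]
The measure $\gamma^+$ gives mass to both sides of $1/2$, so the first relation shows that $\kappa_n-\kappa_n'$ is bounded. Along a further subsequence, $A_n$ converges uniformly on $[0,1]$ to
\[
A(t)=d_*-p-q(t)+\kappa(t-\tfrac12)
\]
for some $\kappa$. We have $A\le0$ almost everywhere for $\gamma^+$, and $A\ge0$ almost everywhere for $\gamma^-$. It follows that
\begin{equation}\label{eq:area}
\int_0^1\min(A,0)\,dt=s\int A\,d\gamma^+=s(d_*-p)=-p.
\end{equation}
By the definition of $q$, there are constants $c$ and $k$ such that
\begin{equation}\label{eq:A}
\sigma_*A(t)=\tfrac12(t-c)^2+K(t)-k,\qquad 0\le t\le1.
\end{equation}

Let $O=\{t\in(0,1):A(t)<0\}$. This open set is nonempty by \eqref{eq:area}, and $\gamma^-(O)=0$. So $s\gamma^+$ is Lebesgue measure on $O$. By \eqref{eq:K}, $K$ is constant on each component of $O$.

We claim that $A(0)\ge0$. Otherwise $O$ has a component $(0,\beta)$, on which $K=0$. Here $\beta\le s<1$, so $A(\beta)=0$. Thus $(\beta-c)^2=2k>c^2$, and $c<\beta/2$. By \eqref{eq:A}, every $t>\beta$ with $A(t)\le0$ has $K(t)<0$. Since $\int K\,d\gamma^+\ge0$, the measure $\gamma^+$ has no mass above $\beta$. It is then uniform on $(0,\beta)$, and its mean is less than $1/2$, a contradiction. The reflected argument shows that $A(1)\ge0$.

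Consequently, $A$ vanishes at both ends of each component of $O$. By \eqref{eq:A}, each component has midpoint $c$, so there is only one, say $(\alpha,\beta)$. On it, $A(t)=-(t-\alpha)(\beta-t)/(2\sigma_*)$. Its length satisfies $\lambda\le s$, and \eqref{eq:area} becomes
\[
\lambda^3=12\sigma_*p=\sqrt6\,\sigma_*r.
\]
As $1/\sqrt6\le\sigma_*\le1/2$, we obtain $r\le\lambda^3\le\sqrt{3/2}\;r$. This gives the stated bounds on $\lambda$, and also $r\le s^3<1$.

For Part 3, we have already seen that $\gamma^-(O)=0$. Let $H=\min(H^+,H^-)=H^--\eps(-A_n)_+$. Since $\bar\mu\le2\mu^++\mu^-$, we have $\int(H-F)\,d\bar\mu=o(\eps)$. Lemma~\ref{lem:transfer} applies, and $1/(2\sigma_*)=6p/\lambda^3$.

For Part 4, note that $A$ is Lipschitz, so $A'=0$ almost everywhere on $\{A=0\}$. By \eqref{eq:A} and \eqref{eq:K}, almost every point $t$ of this set satisfies
\[
\lambda/2<|t-c|=|K'(t)|\le1-s\le1-\lambda.
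\]
If $r\ge8/27$, then $\lambda\ge2/3$, so the set is null. Then $\gamma^+$ is carried by $O$ and is uniform on it. Its mass and mean give $s=\lambda$ and $c=1/2$.
\end{proof}

\begin{remark}
Let $\psi$ be smooth, with compact support in $(0,1)$ and $\int\psi(t)\,dt=0$. Integrating by parts in Part 2 of Theorem~\ref{thm:large} gives
\[
\int\psi\,d\bar\mu=\sqrt{\frac{12\log n}{n}}\left(\int t\,\psi(t)\,dt+o(1)\right).
\]
This is the sense in which the density increases with slope $\sqrt{12\log n/n}$. The two theorems also show that, for $r>0$, no Blotto strategy is an equilibrium when $n$ is large.
\end{remark}

\begin{example}
Let $R=R^*/2$, and let $n$ be large. In every symmetric equilibrium, between $79\%$ and $85\%$ of the players contend, and almost all their bids lie in a central interval. The remaining players bid almost only outside this interval. Apart from $o(n)$ exceptions, they finish above all the contenders. Nevertheless, the probability that any of them wins the title tends to zero.
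\end{example}

\section{Existence}

In this section, we show that the continuous game has equilibria on both sides of the threshold. We take limits of grid equilibria, as in Dasgupta and Maskin (1986). The difficulty is that a player with a fixed budget cannot break all ties upward. We need the following bound, proved in the appendix.

\begin{lemma}\label{lem:near}
There is a constant $C$ such that, for large $n$ and in every symmetric equilibrium of a grid game, $\Pi$-almost every $x$ has two properties. At least $m/4$ of its bids are at least $1/4$. If Player $n$ uses $x$, then
\[
\Pr\Bigl(S_n\ge\max_{i<n}S_i-3\Bigr)\le\frac Cn\Bigl(1+\frac1{p_n}\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:exist}
Every grid game has a symmetric equilibrium. There are constants $c_0>0$ and $n_0$ such that, whenever $n\ge n_0$ and $0<R\le c_0n^2$, the continuous game has a symmetric equilibrium with an atomless marginal.
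\end{theorem}

\begin{proof}
Grid games are finite and symmetric, so the first claim is due to Nash (1951). Fix $n$ and $R$, and let $\Pi$ be a symmetric equilibrium on a dyadic grid. Let $X$ and $Y$ be independent with law $\bar\mu$, and let $\eta\in(0,1/(4m)]$ be a multiple of $\delta$.

Consider this deviation of Player $n$. Draw $x$ from $\Pi$, and choose a coordinate $k$ uniformly among those with $x_k\ge1/4$. Lower $x_k$ by $(m-1)\eta$, and raise every other bid by $\eta$. Each coordinate is chosen with probability at most $4/m$. So the raised bids gain, in expectation, at least
\[
(m-4)\,\E\bigl[\chi(X+\eta,Y)-\chi(X,Y)\bigr]\ge\frac{m-4}{2}\Pr(|X-Y|<\eta)
\]
points. They cannot reduce the chance of the title.

Let $j$ be the opponent who meets coordinate $k$. The result of that match changes only on the event $E$ that $j$ bids in $[x_k-m\eta,x_k]$. On $E$, Player $n$ loses at most one point, and can lose the title only if $x$ would have had the highest score. The latter implies the event $N$ that, with $x$ in use and all matches of $j$ deleted, Player $n$ is at most one point behind every remaining player. Given $x$ and $k$, the events $E$ and $N$ are independent.

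With probability at most $1/m$, Player $j$ is the unique leader of the tournament among the first $m$ players. Otherwise, $N$ implies $S_n\ge\max_{i<n}S_i-3$. Since $R/(np_n)=m\eps$, Lemma~\ref{lem:near} gives $R\Pr(N\mid x,k)=O(R/n+m\eps)$. The expected loss is therefore at most
\[
4\bigl(1+O(R/n+m\eps)\bigr)\Pr(|X-Y|\le m\eta).
\]
The deviation is not profitable. For suitable $c_0$ and $n_0$, it follows that
\[
\Pr(|X-Y|<\eta)\le\tfrac12\Pr(|X-Y|\le m\eta).
\]

Let $\delta\to0$ along a subsequence on which the equilibria converge weakly. The last inequality passes to the limit for every dyadic $\eta\le1/(4m)$, because its left side involves an open set and its right side a closed one. Letting $\eta\to0$ gives $\Pr(X=Y)=0$, so the limiting marginal is atomless. Against the limiting strategy, ties have probability zero under every allocation. Hence the payoff of any allocation is the limit of the payoffs of its grid approximations against the grid equilibria. These are at most $m/2+R/n$, so the limit is an equilibrium.
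\end{proof}

\section{Conclusion}

We located the prize at which a large league changes from a single title race into a league of two tiers. Table~\ref{tab:results} summarizes the limiting behavior of all symmetric equilibria.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $0<r<1$ & $1\le r\le\infty$ \\ \hline
Share of contenders & $s\in[r^{1/3},1)$ & $1$ \\ \hline
Final table, on the scale $\sqrt{n\log n}$ & two tiers & one tier \\ \hline
Density of bids, in the weak sense & increasing on $(\alpha,\beta)$ & increasing on $(0,1)$ \\ \hline
\end{tabular}
\caption{Symmetric equilibria when $R/R^*\to r$.}
\label{tab:results}
\end{table}

Several questions are not settled here. Below the threshold, our limits are taken along subsequences. We determine $\lambda$ only up to a factor of $1.07$, and for $r<8/27$ we do not show that $s=\lambda$. The obstacle is the function $K$, which depends on how collectors combine their high and low bids. On both sides of the threshold, we find the curvature of $F$, but not the rate at which its affine part converges.

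Theorem~\ref{thm:exist} does not cover the continuous game with $R>c_0n^2$, and in particular with $R=\infty$. In that range, Theorem~\ref{thm:large} describes the equilibria of the grid games, which always exist, and any symmetric equilibria that the continuous game has. Finally, our results are asymptotic and assume equal budgets. It would be interesting to know how differences in strength decide who joins each group.

\appendix

\section{Proof of Lemma~\ref{lem:round}}

Let $Q$ be the quantile function of $\mu$, with $Q(0)=0$. The numbers $Q((k-1)/m)$, for $1\le k\le m$, have sum at most $m/2$. Round them up to the grid, if there is one. If their sum now exceeds $m/2$, replace the $\lceil2m\delta\rceil$ largest by zero, which saves at least $m\delta$. Add the unspent budget to one coordinate, and call the result $x$. For every nondecreasing $f$ with values in $[0,1]$,
\begin{equation}\label{eq:round}
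\int f\,d\mu-O(\delta+1/m)\le\int f\,dx\le\int f(t+\delta)\,d\mu(t)+O(\delta+1/m).
\end{equation}
Taking $f=F$ gives $d(x)\ge d(\mu)-o(1)$.

By Lemma~\ref{lem:bounded}, it follows that $d\le10$ on $\M$. So $F(t)\le\frac12+10\eps+\kappa(t-\frac12)$ for some $\kappa$, and $F\ge0$ forces $0\le\kappa\le1+20\eps$. Take a subsequence on which $\kappa$ converges and $\bar\mu$ converges weakly, to a law with distribution function $G$. Writing $\kappa$ for the limit,
\[
\frac12\ge\int_0^\infty(1-G)\,dt\ge\int_0^\infty\Bigl(\frac12-\kappa\Bigl(t-\frac12\Bigr)\Bigr)_+dt=\frac{(1+\kappa)^2}{8\kappa}\ge\frac12.
\]
Equality forces $\kappa=1$ and $G(t)=\min(t,1)$. As this limit is continuous, $F$ converges uniformly.

In particular, $\sup_t(F(t+\delta)-F(t))\to0$. Applying \eqref{eq:round} to $F$ and $F^2$ shows that $\int F(1-F)\,d(x-\mu)\to0$. Applying it to $F_\nu$ and averaging over $\nu$ shows that $a(x,\cdot)-a(\mu,\cdot)\to0$ in $L^1(\Pi)$, and hence in $L^2(\Pi)$. Thus $\sigma(x)-\sigma(\mu)\to0$. \hfill$\square$

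\section{Proof of Lemma~\ref{lem:tail}}

Put $F_\nu(\infty)=1$, and let $\mathcal G$ be the event
\[
\sup_{t,t'\in[0,\infty]}\left|\frac1n\sum_{j=1}^nF_{x^j}(t)F_{x^j}(t')-\int F_\nu(t)F_\nu(t')\,d\Pi(\nu)\right|\le\frac{(\log n)^{1/4}}{\sqrt n}.
\]
Draw two bids $Y_j,Y_j'$ independently from $x^j$. Then $F_{x^j}(t)F_{x^j}(t')$ is the conditional expectation of $\chi(t,Y_j)\chi(t',Y_j')$, which is an average of four indicators of quadrants. For $n$ independent and identically distributed points in the plane, the expected supremum over quadrants of the difference between empirical and true probability is $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). The inequalities of Jensen and Markov give $\Pr(\mathcal G)\to1$.

Condition on allocations in $\mathcal G$, and let $j$ range over the opponents of Player $i$. Write $a_j=a(x,x^j)$ and $\hat F=\frac1m\sum_jF_{x^j}$. Then $\hat F=F+o(\eps)$ uniformly, so $\E Z_i=d(x)+o(1)$. The points $W_j$ earned against $j$ satisfy
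\[
\operatorname{Var}W_j=a_j-a_j^2-\tfrac14\Pr(W_j=\tfrac12),\qquad
\operatorname{Cov}(W_j,W_{j'})=\frac{a_ja_{j'}-\int F_{x^j}F_{x^{j'}}\,dx}{m-1}
\]
for $j\ne j'$. The average probability of a draw is $o(1)$, since $\hat F$ is uniformly close to a continuous function. Summing, and using $\mathcal G$ again,
\[
\frac{\operatorname{Var}S_i}{m}=\int\hat F(1-\hat F)\,dx-\frac1m\sum_ja_j^2+\Bigl(\frac1m\sum_ja_j\Bigr)^2+o(1)=\sigma^2(x)+o(1).
\]

Barvinok (2016, Theorem 1.3 of the arXiv version) proved that a complex square matrix has nonzero permanent if all its entries are within $0.195$ of $1$. The function $M(\theta)=\E e^{\theta S_i}$ is $1/m!$ times the permanent of the matrix with entries $\E e^{\theta\chi(x_k,Y_j)}$. So $M$ has no zeros in the disc $|\theta|\le0.17$. There, $\log M$ is analytic, vanishes at zero, and has real part at most $m$. By the Borel--Carath\'eodory inequality,
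\[
\log M(\theta)=\theta\,\E S_i+\tfrac12\theta^2\operatorname{Var}S_i+O(m|\theta|^3)\qquad\text{for }|\theta|\le0.1.
\]
Take $\theta=u\eps$, with $u$ real and fixed. As $m\eps^2=2\log n$,
\[
\frac{1}{2\log n}\log\E\exp\bigl(2u\log n\,(Z_i-d(x))\bigr)=\frac{u^2\sigma^2(x)}{2}+o(1).
\]

If the lemma fails, it fails along a sequence with $\sigma(x)\to v\in[0,\frac12]$. If $v=0$, Chernoff's bound shows that $\Pr(|Z_i-d(x)|\ge\eta/2)$ decays faster than every power of $n$, and both claims hold. If $v>0$, the G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives
\[
\Pr(Z_i-d(x)\ge z)=n^{-(z_+/v)^2+o(1)},
\]
locally uniformly in $z$. Both claims again hold, because
\[
\frac{(v+\eta)^2}{v^2}\ge(1+2\eta)^2>1+\eta,\qquad\frac{(v-\eta)_+^2}{v^2}\le(1-2\eta)^2<1-\eta.
\]
This contradiction proves the lemma. \hfill$\square$

\section{Proof of Lemma~\ref{lem:transfer}}

Evaluating $F\le H$ at $0$ and $1$ shows that the slope of $\ell_n$ tends to $1$. Hence $\ell_n(t)\to t$, and $H'\ge1/2$ almost everywhere for large $n$. Let $\tau$ be the probability measure on $[0,\infty)$ with distribution function $\min(H,1)$. It has density at least $1/2$ on $(0,b)$, where $F_\tau=H$. Also $F\le F_\tau\le H$ everywhere. At zero this follows from $2F(0)=F(0+)\le H(0)=2F_\tau(0)$. Since $a(\tau,\tau)=a(\bar\mu,\bar\mu)=1/2$,
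\[
\frac12\int_0^b(H-F)\,dt\le\int(F_\tau-F)\,d\tau=\frac12-a(\tau,\bar\mu)=\int(F_\tau-F)\,d\bar\mu=o(\eps).
\]
\hfill$\square$

\section{Proof of Lemma~\ref{lem:near}}

By Lemmas~\ref{lem:bounded} and~\ref{lem:round}, almost every $x$ has $-4\le d(x)\le9$ and $\frac1m\sum_k\min(x_k,1)=\frac12+o(1)$. This gives the first property. Hoeffding's inequality gives $\Pr(S_n>0.51m)\le n^{-2}$.

Let $L\ge70$ be a fixed multiple of $10$, and choose $L$ distinct coordinates of $x$ uniformly at random. If their sum is at least $0.45L$, replace the first $0.7L$ of them by a grid point in $[0.6,0.61]$, and put the rest of their sum on one of the other chosen coordinates. Otherwise leave $x$ unchanged. The resulting allocation $x'$ has $d(x')\ge-5$, so $\rho(x')\le1+5/p_n$ by \eqref{eq:nash}.

Start from a tournament in which Player $n$ uses $x$, and replace $x$ by $x'$, keeping the permutation. Let each of the $L$ opponents who meet a chosen coordinate perform the random swap from the proof of Lemma~\ref{lem:race}. The new tournament has the law of $x'$ against $\Pi$.

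Condition on an original tournament with $\max_{i<n}S_i-3\le S_n\le0.51m$. Fix $L$ large enough. By Chebyshev's inequality, with probability at least $1/2$ the chosen bids sum to at least $0.45L$ and originally earned at most $0.6L$ points. By Markov's inequality, every allocation has at least one sixth of its bids below $0.6$. So, given such a choice, with probability at least $6^{-L}-o(1)$ Player $n$ wins the first $0.7L$ chosen matches and the $L$ swaps pick distinct players. Then Player $n$ gains at least $7$ points and every other player gains at most $3$, so Player $n$ is champion. Therefore, for large $n$,
\[
\frac{1+5/p_n}{n}\ge\frac{6^{-L}}{3}\Bigl(\Pr\Bigl(S_n\ge\max_{i<n}S_i-3\Bigr)-n^{-2}\Bigr).
\]
\hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Artiglio, G., Youkhana, A., and Nishimura, J. (2022). The emergence of league and sub-league structure in the population Lotto game. arXiv:2209.00143.

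Barvinok, A. (2016). Computing the permanent of (some) complex matrices. \emph{Foundations of Computational Mathematics} 16. arXiv:1405.1303.

Boix-Adser\`a, E., Edelman, B. L., and Jayanti, S. (2020). The multiplayer Colonel Blotto game. arXiv:2002.05240.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 66.

Borel, \'E. and Ville, J. (1938). \emph{Applications de la th\'eorie des probabilit\'es aux jeux de hasard}. Gauthier-Villars.

Dasgupta, P. and Maskin, E. (1986). The existence of equilibrium in discontinuous economic games, I: Theory. \emph{Review of Economic Studies} 53.

Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

Frolov, A. N. (2019). On large deviations for combinatorial sums. arXiv:1901.04244.

Gaba, A., Tsetlin, I., and Winkler, R. L. (2004). Modifying variability and correlations in winner-take-all contests. \emph{Operations Research} 52.

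Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. \emph{International Journal of Game Theory} 36.

Huber, P. J. (1963). A remark on a paper of Trawinski and David. \emph{Annals of Mathematical Statistics} 34.

Hvide, H. K. (2002). Tournament rewards and risk taking. \emph{Journal of Labor Economics} 20.

Malinovsky, Y. and Moon, J. W. (2021). On negative dependence inequalities and maximal scores in round-robin tournaments. arXiv:2104.01450.

Nash, J. (1951). Non-cooperative games. \emph{Annals of Mathematics} 54.

Nathaniel, A. and Hassin, R. (2026). A resource allocation tournament. arXiv:2610.31418.

Roberson, B. (2006). The Colonel Blotto game. \emph{Economic Theory} 29.

Seel, C. and Strack, P. (2013). Gambling in contests. \emph{Journal of Economic Theory} 148.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

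Weinstein, J. (2012). Two notes on the Blotto game. \emph{B.E. Journal of Theoretical Economics} 12.

\endgroup

\end{document}
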